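\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Ep}{\mathbb{E}_{\rm prior}}
\newcommand{\diag}{{\rm diag}}

\begin{document}

\title{\bf Iterated Bias Correction and Functional Differencing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In panel models with fixed effects, the bias of a score function can be
estimated from a posterior distribution and subtracted, and this step can be
repeated. \citet{DW} showed that the limit of the repetitions is an exact
moment function in the sense of functional differencing (\citealt{B12}), and
that every exact moment function arises in this way. Their proof rests on a
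spectral decomposition of the posterior predictive matrix. This paper proves
the same result, under the same assumptions, without decomposing any matrix.
One application of Jensen's inequality shows that a correction step strictly
shortens every score that is still biased. The result, including the existence
of the limit, then follows in a few lines.
\end{abstract}

\noindent
{\bf Keywords:} Panel data, incidental parameters, bias correction, functional
differencing, Jensen's inequality

\medskip
\noindent
{\bf JEL classification code:} C23

\section{Introduction}

Fixed effects let a panel model accommodate unobserved differences between
units. In short panels, however, estimating them typically biases the score for
the common parameters (\citealt{NS}). One remedy is to use moment functions
whose mean is zero at every value of the fixed effect, and functional
differencing (\citealt{B12}) is a general way of finding them. A second remedy
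is to reduce the bias by an approximation that improves with the length of the
panel (e.g., \citealt{HN}, \citealt{AB}).

\citet{DW}, henceforth DW, connect the two. They estimate the bias of a score by
its posterior mean, subtract it, and iterate. Their main theoretical result,
Lemma~2 of their paper, identifies the limits of this iteration with the moment
functions of functional differencing. Its proof has three stages. First, the
posterior predictive matrix $Q$ is transformed into a symmetric matrix, and the
spectral theorem and a bound on the spectral radius of stochastic matrices show
that $Q$ is diagonalizable with eigenvalues in $[0,1]$. Second, a Gram
factorization of $Q$ describes its left null space. Third, the limit is written
in terms of left and right eigenvectors and its mean is calculated. This is the
only proof of the result that we know of. In later work on average effects,
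\citet{BDPW} start from the same diagonalization. \citet{BJW} obtain exact moment
functions in general likelihood models directly by projection.

We replace the three stages by one inequality. When the fixed effect is drawn
from the prior, the corrected score is the conditional expectation, given the
outcome, of the original score minus its bias. Subtracting the bias lowers the
second moment, and taking a conditional expectation cannot raise it. This shows
at once that the iteration is stable and that it can only come to rest at an
unbiased score. Beyond Jensen's inequality, the proof needs only the fact that a
bounded sequence of vectors has a convergent subsequence. It uses no result of
DW and no convergence theorem for iterations.

The ingredients are classical. Writing a matrix such as $Q$ as two successive
conditional expectations is standard in the study of data augmentation
(\citealt{LWK}). A matrix that strictly shortens every vector it does not fix is
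called paracontracting (\citealt{NN}, \citealt{EKN}), and our subsequence
argument is the usual one for such maps and for Fej\'er monotone sequences
(\citealt{BB}). Inequalities of the same kind appear in elementary proofs of the
alternating projection theorem of \citet{vN}; see \citet{NeS}. The passage from
almost all to all values of the fixed effect, and the proof of part~(iii) of the
theorem, are as in DW. Our contribution is to show that the correction step has
this structure and that the structure alone yields their result.

Section~\ref{sec:setup} describes the model and the iteration.
Section~\ref{sec:idea} presents the inequality, and Section~\ref{sec:result}
states the theorem. Section~\ref{sec:remarks} collects some consequences that the
proof does not need, and Section~\ref{sec:conclusions} concludes. The appendix
contains all proofs.

\section{Setup}
\label{sec:setup}

A unit has an outcome $Y$ in a finite set ${\cal Y}$, covariates $X$, and an
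unobserved fixed effect $A\in{\cal A}$. For a known function $f$ and an unknown
parameter $\theta_0$,
\begin{equation}
 \Pr(Y=y \mid X=x,\,A=\alpha)=f(y\mid x,\alpha,\theta_0).
 \label{model}
\end{equation}
The researcher picks a prior density $\pi_{\rm prior}(\alpha\mid x)$, which need
not be the true density of $A$. We hold $x$ fixed, set $\theta=\theta_0$, and
drop both from the notation. The prior predictive probabilities, the posterior
density, and the posterior predictive probabilities are
\begin{gather*}
 p_{\rm prior}(y)=\int_{\cal A} f(y\mid\alpha)\,\pi_{\rm prior}(\alpha)\,{\rm d}\alpha,
 \qquad
 \pi_{\rm post}(\alpha\mid y)=\frac{f(y\mid\alpha)\,\pi_{\rm prior}(\alpha)}{p_{\rm prior}(y)},
 \\
 Q(\widetilde y\mid y)=\int_{\cal A} f(\widetilde y\mid\alpha)\,
 \pi_{\rm post}(\alpha\mid y)\,{\rm d}\alpha .
\end{gather*}
Let $Q$ be the square matrix with $Q(\widetilde y\mid y)$ in row $\widetilde y$
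and column $y$. The conditions of DW are the following.\footnote{%
As in DW's proof, a positive prior density is understood to give positive
probability to every non-empty open subset of ${\cal A}$. This is the case when
${\rm d}\alpha$ is Lebesgue measure on an interval or on $\mathbb{R}^d$, or
counting measure on a discrete set. The statement has to be read in this way.
Otherwise one could add to ${\cal A}$ an isolated point of measure zero, at which
$f$ is arbitrary, without changing $Q$.}

\begin{assumption}
\label{ass}
$\pi_{\rm prior}(\alpha)>0$ for all $\alpha\in{\cal A}$. For all $y\in{\cal Y}$,
$p_{\rm prior}(y)>0$ and $f(y\mid\alpha)$ is continuous in $\alpha$.
\end{assumption}

A \emph{score} is any function $s:{\cal Y}\to\mathbb{R}$, which we also view as a
row vector. Vector-valued scores are corrected one component at a time, so
nothing is lost by taking $s$ to be scalar. The \emph{bias function} of $s$ is
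\begin{equation}
 g_s(\alpha):=\sum_{y\in{\cal Y}} s(y)\,f(y\mid\alpha)
 =\mathbb{E}[\,s(Y)\mid X=x,\,A=\alpha\,].
 \label{bias}
\end{equation}
We call $s$ \emph{valid} if $g_s(\alpha)=0$ for all $\alpha\in{\cal A}$. The valid
scores are the moment functions that functional differencing looks for.

The correction step of DW is the linear map $Rs:=s(\mathbb{I}-Q)$, where
$\mathbb{I}$ is the identity matrix. By the definition of $Q$,
\begin{equation}
 (Rs)(y)=s(y)-\int_{\cal A} g_s(\alpha)\,\pi_{\rm post}(\alpha\mid y)\,{\rm d}\alpha .
 \label{step}
\end{equation}
After $q$ steps the score is $s^{(q)}:=R^qs=s(\mathbb{I}-Q)^q$.

\begin{example}[\bf Static logit model]
\label{ex}
Let ${\cal Y}=\{0,1\}^T$, ${\cal A}=\mathbb{R}$, and
\[
 f(y\mid\alpha)=\prod_{t=1}^T
 \frac{\exp[y_t(x_t'\theta_0+\alpha)]}{1+\exp(x_t'\theta_0+\alpha)} .
\]
Assumption~\ref{ass} holds for any positive prior density. The distribution of
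$Y$ given $K=\sum_t Y_t$ is free of $\alpha$, and the probabilities
$\Pr(K=k\mid A=\alpha)$, $k=0,\ldots,T$, are linearly independent functions of
$\alpha$, being proportional to $e^{k\alpha}$ up to a common factor. Hence $s$ is
valid if and only if $\mathbb{E}[s(Y)\mid K]=0$.
\end{example}

\section{Main idea behind the proof}
\label{sec:idea}

Draw $A$ from the prior and then $Y$ from $f(\cdot\mid A)$, and write $\Ep$ for
expectations in this experiment. The experiment is only a device for
calculation, since neither $R$ nor the set of valid scores depends on the true
distribution of $A$. We measure the length of a score by
\[
 \|s\|^2:=\Ep[s(Y)^2]=\sum_{y\in{\cal Y}} s(y)^2\,p_{\rm prior}(y),
\]
which defines a norm because $p_{\rm prior}(y)>0$ for all $y$. In the experiment,
$A$ has density $\pi_{\rm post}(\cdot\mid y)$ given $Y=y$. Equations \eqref{bias}
and \eqref{step} therefore become
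\begin{equation}
 g_s(A)=\Ep[\,s(Y)\mid A\,],
 \qquad
 (Rs)(Y)=\Ep[\,s(Y)-g_s(A)\mid Y\,].
 \label{condexp}
\end{equation}
Thus $R$ centers the score given $A$ and then averages the result given $Y$.
Neither operation increases the second moment, and the first strictly decreases
it unless there is no bias to remove.

\begin{lemma}
\label{lem}
Let Assumption~\ref{ass} hold. Every score $s$ satisfies
\begin{equation}
 \|Rs\|^2\;\le\;\|s\|^2-\Ep[g_s(A)^2].
 \label{key}
\end{equation}
Moreover,
\begin{itemize}
\item[(a)] if $s$ is valid, then $Rs=s$;
\item[(b)] if $s$ is not valid, then $\|Rs\|<\|s\|$.
\end{itemize}
\end{lemma}

Statements (a) and (b) are all that we need to know about the model. The rest of
the argument applies to any linear map on a finite-dimensional normed space with
these two properties.

\section{Relation to functional differencing}
\label{sec:result}

The following theorem is Lemma~2 of DW, with the existence of the limit made part
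of the statement.

\begin{theorem}
\label{thm}
Let \eqref{model} and Assumption~\ref{ass} hold. Then
$s_\infty:=\lim_{q\to\infty}s^{(q)}$ exists for every score $s$, and
\begin{itemize}
\item[(i)] $s_\infty$ is valid, that is,
\[
 \mathbb{E}[\,s_\infty(Y)\mid X=x,\,A=\alpha\,]=0
 \qquad\text{for all }\alpha\in{\cal A};
\]
\item[(ii)] zero is an eigenvalue of $Q$ if and only if there is a valid score
$m\neq0$;
\item[(iii)] every valid score $m$ equals $s_\infty$ for some score $s$.
\end{itemize}
\end{theorem}

The reason for convergence and for part~(i) is that the lengths $\|s^{(q)}\|$ decrease to
a limit. A cluster point of the iterates can then not be shortened any further,
so it is valid by (b). By (a) it is a fixed point, and so the iterates can never
move away from it. Parts (ii) and (iii) express the fact that the fixed points of
$R$ are exactly the valid scores.

\paragraph{Remark 1:}
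The true value $\theta_0$ matters only for reading $g_s$ as a conditional
expectation under \eqref{model}. With validity defined by the sum in
\eqref{bias}, the theorem holds at every $(x,\theta)$ at which
Assumption~\ref{ass} does.

\paragraph{Remark 2:}
Continuity of $f$ is used once, to deduce (b) from \eqref{key}. If $f$ is only
measurable, then the lemma and the theorem remain true, with the same proofs,
when validity is required for almost all $\alpha$.

\section{Some further remarks}
\label{sec:remarks}

Nothing in this section is used in the proof of Theorem~\ref{thm}.

\subsection{Two descriptions of the limit}

DW also express $s_\infty$ through the eigenvectors of $Q$. For completeness, the
next proposition recovers that expression and their Lemma~1, and describes the
limit as a projection. Let $\langle s,t\rangle:=\Ep[s(Y)\,t(Y)]$.

\begin{proposition}
\label{prop}
Let Assumption~\ref{ass} hold. Then
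\begin{itemize}
\item[(i)] $s_\infty$ is the orthogonal projection of $s$ on the space of valid
scores, with respect to $\langle\cdot,\cdot\rangle$;
\item[(ii)] $Q=U\,\diag(\lambda_k)\,U^{-1}$ for some nonsingular $U$ and some
$\lambda_k\in[0,1]$, and
$s_\infty=s\,U\,\diag(\mathbf{1}\{\lambda_k=0\})\,U^{-1}$.
\end{itemize}
\end{proposition}

By part~(i), the iteration carries out a projection of the type used by
\citet{B12} and \citet{BJW}, with $p_{\rm prior}$ as the weight. In
Example~\ref{ex} this gives $s_\infty(Y)=s(Y)-\mathbb{E}[s(Y)\mid K]$, whatever
the prior.

\subsection{Infinite outcome sets}

Equation \eqref{condexp} defines $R$ for square-integrable scores on any outcome
space, and \eqref{key} still holds. The subsequence argument needs finite
dimension, but a classical result can take its place. If $P_M$ and $P_N$ are the
orthogonal projections on closed subspaces $M$ and $N$ of a Hilbert space, then
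$(P_MP_N)^qZ\to P_{M\cap N}Z$ in norm for every $Z$ (\citealt{vN}). Among the
square-integrable functions of $(Y,A)$, let $M$ consist of those that depend only
on $Y$, and $N$ of those with mean zero given $A$. By \eqref{condexp}, $R=P_MP_N$
on $M$. Hence $s^{(q)}$ converges in mean square to the projection of $s$ on the
scores whose bias function vanishes almost everywhere. By \eqref{condexp} and
\eqref{key}, these scores are the fixed points of $R$. All three parts of
Theorem~\ref{thm} therefore carry over, with validity required for almost all
$\alpha$ and with the operator $s\mapsto s-Rs$ in place of $Q$.

\section{Conclusions}
\label{sec:conclusions}

The link between iterated bias correction and functional differencing follows
from a property of a single correction step: it fixes the valid scores and
strictly shortens all others. The eigenvalues of $Q$ govern the speed of the
iteration, but they are not needed to show that it converges or to identify the
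limit. Our argument keeps the length of the panel fixed. It does not address
DW's conjecture on the order of the bias of $s^{(q)}$ as that length grows.

\appendix

\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem}]
By \eqref{condexp} and Jensen's inequality,
\[
 \|Rs\|^2\;\le\;\Ep\big[(s(Y)-g_s(A))^2\big]\;=\;\|s\|^2-\Ep[g_s(A)^2],
\]
where the equality holds because conditioning on $A$ gives
$\Ep[s(Y)\,g_s(A)]=\Ep[g_s(A)^2]$. If $s$ is valid, then $Rs=s$ by \eqref{step}.
If it is not, then the continuous function $g_s$ is non-zero on a non-empty open
set. That set has positive prior probability, so $\Ep[g_s(A)^2]>0$ and
$\|Rs\|<\|s\|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
\underline{Existence of the limit and part (i):}
By (a) and (b), $R$ never increases the norm, so $\|R^qs\|$ decreases to some
$c\ge0$. Being bounded, the vectors $R^qs$ have a convergent subsequence,
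$R^{q_k}s\to m$. Then $R^{q_k+1}s\to Rm$, and hence $\|Rm\|=c=\|m\|$. By (b), $m$
is valid, and by (a), $Rm=m$. It follows that
\[
 \|R^qs-m\|=\|R^q(s-m)\|
\]
is non-increasing in $q$. It tends to zero along $q_k$, so it tends to zero. Thus
$s_\infty=m$ exists and is valid.

\medskip
\underline{Part (ii):}
Zero is an eigenvalue of $Q$ if and only if $mQ=0$ for some row vector $m\neq0$.
The equation $mQ=0$ says that $Rm=m$, which by (a) and (b) holds if and only if
$m$ is valid.

\medskip
\underline{Part (iii):}
Take $s=m$. By (a), $s^{(q)}=m$ for all $q$.
\end{proof}

This completes the proof of the theorem. The remaining proof concerns only
Section~\ref{sec:remarks}.

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
By \eqref{condexp}, $(s-Rs)(Y)=\Ep[g_s(A)\mid Y]$. For all scores $s$ and $t$ we
therefore have
\begin{equation}
 \langle s-Rs,\,t\rangle=\Ep[g_s(A)\,t(Y)]=\Ep[g_s(A)\,g_t(A)].
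 \label{form}
\end{equation}

\underline{Part (i):}
If $t$ is valid, then \eqref{form} gives
$\langle s^{(q)}-s^{(q+1)},t\rangle=0$ for all $q\ge0$. Summing over $q$ gives
$\langle s-s_\infty,t\rangle=0$. Since $s_\infty$ is itself valid, it is the
projection of $s$.

\medskip
\underline{Part (ii):}
By \eqref{form}, the map $s\mapsto sQ=s-Rs$ is self-adjoint. By \eqref{form} and
\eqref{key}, $0\le\langle sQ,s\rangle\le\|s\|^2$. The spectral theorem then shows
that $Q$ is diagonalizable with eigenvalues in $[0,1]$. Finally,
$s^{(q)}=s\,U\,\diag[(1-\lambda_k)^q]\,U^{-1}$, and
$(1-\lambda_k)^q\to\mathbf{1}\{\lambda_k=0\}$ as $q\to\infty$.
\end{proof}

\end{document}
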